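# Offline Contextual Bandits with Deep Networks: Action-Instability Forces Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Brandfonbrener et al. (2021) showed that a policy which interpolates the importance weighted objective has regret on its training contexts. They proved a lower bound on the true regret only for a nearest neighbor rule on one two-action problem, and conjectured such bounds for neural networks. We prove the conjecture for two training methods. For noisy gradient ascent at equilibrium, our bound covers finite networks of any depth, any context dimension and any number of actions. With uniform behavior and positive rewards, the interpolating network has exactly the expected value of the uniform policy. For plain gradient ascent on wide, deep ReLU networks with contexts in a short interval, training reaches the global optimum and the true regret converges to the in-sample regret, for every behavior policy. For very deep networks, the bandit error can approach the whole reward range.

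## 1 Introduction

A common way to learn from logged bandit data is to train a large network on an importance weighted estimate of its value (Joachims et al., 2018). Brandfonbrener et al. (2021) observed that this objective is *action-unstable*: the best prediction at a context depends on which action happened to be logged there. For two actions, their Theorem 2 shows that interpolation costs at least

$$\tau\,\mathbb E[p_u(x)\Delta(x)] \tag{1}$$

in regret *on the training contexts*. Here $\tau$ is a lower bound on the propensities, $p_u(x)$ is the probability of instability, and $\Delta(x)$ is the gap in mean rewards.

This does not bound the true regret, since a network can fit the data and still act optimally almost everywhere else. Their Theorem 3 excludes that outcome for one nearest neighbor on a single problem. They leave neural networks as a conjecture.

Any proof must use how the network is trained. The objective is unbiased for the true value, so the magnitudes of its weights identify the best action, and gradient methods see those magnitudes. The objective is also non-concave in the logits, so even an infinitely wide network is not guaranteed to interpolate.

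Our contributions are the following.

- At low temperature, noisy gradient ascent forgets the magnitudes of the weights in total variation. This gives a sharp regret bound for finite networks and any number of actions (Theorem 1).
- For plain gradient ascent on deep networks with contexts in a short interval, (1) bounds the true regret on each individual problem. With noiseless rewards, full-feedback and value-based learning with the same networks are consistent (Theorem 2).
- In every dimension $d\ge2$, plain gradient ascent can incur the largest possible bandit error, twice that of the nearest neighbor example (Theorem 3).

## 2 Setup

### 2.1 Offline contextual bandit problem

Contexts $x\in\mathbb R^d$ have a non-atomic law. There are $K\ge2$ actions, with rewards $r(a)$ in an interval of length $\Delta_r$. The behavior policy satisfies $\beta(a|x)\ge\tau>0$, and we have $N$ independent rounds $(x_i,r_i,a_i)$.

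Let $Q(x,a)=\mathbb E[r(a)|x]$, $V(\pi)=\mathbb E\sum_a\pi(a|x)Q(x,a)$ and $\mathrm{Reg}(\pi)=V(\pi^*)-V(\pi)$, where $\pi^*$ is optimal. Rewards are *noiseless* if $r=Q(x,\cdot)$.

Fix a bounded baseline $b(x)$, with $b=0$ in all examples, and assume $r(a)\ne b(x)$ almost surely. The policy-based and full-feedback objectives are

$$\hat V_B(\pi)=\frac1N\sum_iw_i\,\pi(a_i|x_i),\quad w_i=\frac{r_i(a_i)-b(x_i)}{\beta(a_i|x_i)},\qquad \hat V_F(\pi)=\frac1N\sum_i\langle r_i,\pi(\cdot|x_i)\rangle .$$

The policies trained on them are $\pi_B$ and $\pi_F$. The *bandit error* is $\mathbb E[V(\pi_F)-V(\pi_B)]$. The objective $\hat V_B$ is action-stable at $(x,r)$ if and only if exactly one action has $r(a)>b(x)$ (Brandfonbrener et al., 2021, Lemma 2).

### 2.2 Model classes

A *network* has logits $f_\theta(x)=sA\phi_\omega(x)$ and policy $\pi_\theta=\mathrm{softmax}(f_\theta)$. The parameters are $\theta=(A,\omega)$, the feature map $\phi$ is any continuous function of $(\omega,x)$, and $s>0$ is an output scale. A *ReLU network of depth $L\ge2$* is

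$$f_\theta(x)=s\,W_L[\,\cdots[W_1\tilde x]_+\cdots]_+,\qquad \tilde x=(x,1).$$

A network is *overparameterized* if, at any $N$ distinct contexts, it can make any prescribed actions the unique largest logits. For ReLU networks it suffices to have $N$ units in the first hidden layer and $K$ in the others, by the construction of Zhang et al. (2017, Theorem 1).

### 2.3 Algorithms

A softmax policy attains the maximum of $\hat V$ only in a limit. For each algorithm we take that limit with the data fixed.

**Noisy gradient ascent.** The dynamics $d\theta=(\nabla\hat V-\theta/\gamma)\,dt+\sqrt{2/\gamma}\,dB_t$ add noise and weight decay to gradient ascent. We define the output to be a draw from their stationary law

$$\nu_\gamma(d\theta)\propto e^{\gamma\hat V(\pi_\theta)}P(d\theta),\qquad P=\mathcal N(0,I),$$

and let $\rho=\log\gamma\to\infty$. We allow either of two cases:

- **(a)** a ReLU network of depth $L\ge3$, with any constant $s$;
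- **(b)** an arbitrary network, with $s=\rho^{3/4}$.

**Plain gradient ascent.** Here $K=2$ and $\pi_\theta(1|x)=\sigma(f_\theta(x))$, where $\sigma$ is the logistic function. The function $f_\theta$ is a scalar ReLU network with hidden widths $m$ and the usual scale $s=(2/m)^{(L-1)/2}$. Up to an additive constant, both objectives have the form

$$\frac1N\sum_ic_i\,\sigma(f_\theta(x_i)). \tag{2}$$

For $\hat V_B$, we have $c_i=w_i$ if $a_i=1$ and $c_i=-w_i$ otherwise. For $\hat V_F$, we have $c_i=r_i(1)-r_i(2)$. Put $y_i=\operatorname{sign}c_i$.

We initialize from $P$ and train all layers for $n$ steps. The step size is a constant $0<\eta\le1/(L\bar c)$, where $\bar c\ge4$ is a bound on the $|c_i|$. The value-based policy $\pi_Q$ fits one such network per action by gradient descent on $\frac1N\sum_{i:a_i=a}(f(x_i)-r_i(a))^2$, and then acts greedily. Write

$$\mathcal R_N(\pi)=\lim_{n\to\infty}\lim_{m\to\infty}\mathbb E\,\mathrm{Reg}(\pi).$$

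Our statements hold whether these are read as upper or lower limits.

## 3 What interpolation retains

Compare the reward vectors $(1,2)$ and $(2,1)$ under the same behavior policy. The best actions differ, but every weight is positive in both problems. A learner that retains only the signs of the weights must fail on one of them. The following quantity measures this loss in general.

**Definition 1 (Instability gap).** For noiseless rewards, let $T(x)$ be the set of actions whose rewards lie on the same side of $b(x)$ as the best reward. Define

$$R_u=\mathbb E\Big[\max_aQ(x,a)-\frac1{|T(x)|}\sum_{a\in T(x)}Q(x,a)\Big].$$

For $j=1,\dots,K!$, the $j$th *rotation* of the problem shifts the rewards within each $T(x)$ cyclically by $j$ places and keeps $\beta$ fixed.

When the best action is unique, the integrand is positive exactly at the unstable contexts. For $K=2$ we have $R_u=\frac12\mathbb E[p_u\Delta]$, which is at least (1).

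Gradients do use the magnitudes of the weights, but our first lemma shows that their effect disappears. Define the margin

$$M(\theta)=\min_iM_i(\theta),\qquad M_i(\theta)=\operatorname{sign}(w_i)\Big(f_\theta(x_i)_{a_i}-\max_{a\ne a_i}f_\theta(x_i)_a\Big).$$

**Lemma 1 (Forgetting the weights).** *Fix a dataset with distinct contexts and an overparameterized network in case (a) or (b). For the objective $\hat V_B$,*

$$\big\|\nu_\gamma-P(\,\cdot\mid M\ge\rho)\big\|_{\rm TV}=O(\rho^{-1/3}).$$

*The same holds for $\hat V_F$ if each $r_i$ has a unique best action, with $M$ defined from those actions and positive signs.*

The proof is in Appendix A. Changing the weights shifts the margin needed for a good fit by a bounded amount. The tail of the margin under $P$ is heavy enough that such a shift becomes undetectable.

## 4 Regret bounds

### 4.1 Noisy gradient ascent

**Theorem 1 (Regret of finite networks).** *Train an overparameterized network by noisy gradient ascent in case (a) or (b). As $\gamma\to\infty$, $\hat V_B(\pi_B)$ converges in probability to its maximum over all policies, and the following hold.*

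1. *Suppose $\beta$ is uniform and, almost surely, all $K$ rewards lie on the same side of $b(x)$. Then for every $N$,*
$$\lim_{\gamma\to\infty}\mathbb E\,\mathrm{Reg}(\pi_B)=\mathbb E\Big[\max_aQ(x,a)-\frac1K\sum_aQ(x,a)\Big].$$

2. *Suppose rewards are noiseless, and let $\mathbb E_j\mathrm{Reg}$ denote expected regret on the $j$th rotation. Then for every $\beta$, $b$ and $N$,*
$$\liminf_{\gamma\to\infty}\frac1{K!}\sum_j\mathbb E_j\mathrm{Reg}(\pi_B)\ge R_u .$$

3. *Suppose the network is a ReLU network, and rewards are noiseless with a unique best action $a^*(x)$. Suppose some fixed ReLU network of the same depth and no larger widths almost surely ranks $a^*(x)$ first by a margin of at least one. Then, however the widths grow with $N$,*
$$\lim_{N\to\infty}\limsup_{\gamma\to\infty}\mathbb E\,\mathrm{Reg}(\pi_F)=0 .$$

The proof is in Appendix A. Part 1 shows that the bound in part 2 is attained.

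For the rewards $(1,\dots,1,1+\Delta_r)$ and uniform behavior, parts 1 and 3 give limiting bandit error $(1-1/K)\Delta_r$ and vanishing full-feedback regret. At $K=2$ this is the conclusion of Theorem 3 of Brandfonbrener et al. (2021), now for neural networks and every non-atomic context distribution.

### 4.2 Plain gradient ascent

Next we remove the noise and the weight decay, and treat each behavior policy without averaging over rotations. An interpolating policy plays action 1 at $x_i$ exactly when $y_i=1$. Its expected in-sample regret is therefore

$$R_{\rm in}=\mathbb E\big[\Delta(x_1)\,\mathbf 1\{y_1\text{ selects the worse action}\}\big].$$

**Theorem 2 (True regret equals in-sample regret).** *For each $L\ge8$ there is $\ell_L\in(0,1]$ such that the following holds whenever the contexts have a positive density on $[-\ell,\ell]$ with $\ell\le\ell_L$. For every reward distribution and behavior policy, plain gradient ascent attains the global maximum of $\hat V_B$ in the limit, and*

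$$\lim_{N\to\infty}\mathcal R_N(\pi_B)=R_{\rm in}\ge\tau\,\mathbb E[p_u(x)\Delta(x)].$$

*If rewards are noiseless, piecewise continuous and almost surely untied, then $\mathcal R_N(\pi_F)\to0$ and $\mathcal R_N(\pi_Q)\to0$.*

The proof is in Appendix B. Its main step is a maximum principle for the tangent kernel of a deep ReLU network. This principle prevents gradient ascent from saturating at the wrong action on any training point. It also forces the limiting logit to be nearly linear between training points.

**Theorem 3 (Maximal bandit error).** *Let the contexts have any non-atomic law on the unit sphere in $\mathbb R^d$, $d\ge2$. Let $r=(1,1+\Delta_r)$, and let $\beta(1|x)$ be a constant in $(1/2,1)$. Under plain gradient ascent,*

$$\lim_{N\to\infty}\liminf_{L\to\infty}\mathcal R_N(\pi_B)=\Delta_r,\qquad\text{while}\qquad\lim_{L\to\infty}\mathcal R_N(\pi_F)=0\ \text{ for all }N .$$

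The proof is also in Appendix B. No policy has regret above $\Delta_r$, so an arbitrarily slight preference of the behavior for the worse action produces the worst possible outcome.

## 5 Related work

### 5.1 Relation to propensity overfitting

Swaminathan and Joachims (2015) showed by example that, with positive rewards, the objective favors copying the logged actions. Brandfonbrener et al. (2021) formalized the problem through action-stability and bandit error. Our results show that the failure persists on new contexts for trained networks.

### 5.2 Importance weights in deep learning

Byrd and Lipton (2019) observed that the effect of importance weights fades with long training. For linear models and logistic-type losses, this follows from convergence to the maximum margin direction (Soudry et al., 2018). Zhai et al. (2023) study reweighting for linear models and wide networks.

Closest to Lemma 1, Xu et al. (2021) prove that the limiting normalized margin of a weakly regularized homogeneous network does not depend on the weights. That value does not determine predictions when several networks attain it. Lemma 1 controls the whole law of the parameters. It uses the fact that depth makes Gaussian priors heavy-tailed (Vladimirova et al., 2019).

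### 5.3 Interpolating noisy labels

Kornowski et al. (2023) bound the test error of univariate two-layer ReLU networks from below at stationary points of the margin problem, assuming that training fits the data. Harel et al. (2024) study minimal and random interpolators among deep threshold networks with binary weights. Neither work treats the weighted, non-concave objective (2).

Three ideas in Appendix B have precedents:

- Lai et al. (2023) show that wide two-layer networks trained with square loss nearly interpolate linearly on equally spaced data.
- Our condition (MP) makes every point a support vector, a phenomenon studied by Muthukumar et al. (2021) and Hsu et al. (2021).
- The large-depth limit of the ReLU tangent kernel, and its relation to majority vote, appear in Huang et al. (2020) and Radhakrishnan et al. (2023).

## 6 Discussion

Action-instability causes regret for trained neural networks, and that regret does not vanish with more data.

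The results describe the interpolation limit. They give no useful bound on the temperature or time needed to reach it, and they do not apply to early stopping. Theorem 1 allows feature learning but concerns the stationary law. Theorems 2 and 3 follow the actual iterates but take the width to infinity first. Plain gradient ascent outside the kernel regime remains open, as does an analogue of Theorem 2 in higher dimension or at depth below eight.

# Appendix

## A Noisy gradient ascent

### A.1 Proof of Lemma 1

Let $G=\max_\pi\hat V(\pi)-\hat V(\pi_\theta)$, so that $\nu_\gamma\propto e^{-\gamma G}P$. Put $H(u)=P(M\ge u)$ and $I(u)=-\log H(u)$. Let $q$ be the number of entries of the last layer $A$.

**Step 1: the objective is controlled by the margin.** We have $G=\frac1N\sum_i|w_i|e_i$, where $e_i=1-\pi_\theta(a_i|x_i)$ if $w_i>0$ and $e_i=\pi_\theta(a_i|x_i)$ otherwise. Since log-sum-exp and maximum differ by at most $\log K$,

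$$\tfrac1{2K}\min(1,e^{-M_i})\le e_i\le Ke^{-M_i}.$$

Hence, for some $\Lambda\ge1$ depending only on the data,

$$\Lambda^{-1}\min(1,e^{-M})\le G\le\Lambda e^{-M}. \tag{3}$$

With full feedback, the $i$th term of $G$ lies between positive multiples of $1-\pi_\theta(a_i^*|x_i)$, where $a_i^*$ is the best action. So (3) holds there too.

**Step 2: the margin has a heavy tail.** Let $M^\circ=M/s$ be the margin at unit scale. By overparameterization and continuity, $M^\circ\ge1$ on some ball $U\subset\{\|\theta\|\le B\}$.

For $u\ge1$, multiplying $A$ by $u$ maps $U$ into $\{M^\circ\ge u\}$. The image has at least the volume of $U$, and its points have norm at most $uB$. Thus $P(M^\circ\ge u)\ge c\,e^{-B^2u^2/2}$, with $c>0$ independent of $u$. For a ReLU network, multiplying all of $\theta$ by $u^{1/L}$ instead gives

$$P(M^\circ\ge u)\ge c\,e^{-B^2u^{2/L}/2}. \tag{4}$$

Taking $u=\rho/s$ shows that $I(\rho)=O(\rho^{2/3})$ in case (a) and $I(\rho)=O(\rho^{1/2})$ in case (b). Therefore

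$$\delta:=8(q+2I(\rho))/\rho=O(\rho^{-1/3}).$$

Assume from now on that $\delta\le1/2$.

**Step 3: the tail changes slowly.** Let $t\ge1$ and $0<u\le\rho$. The margin is positively homogeneous in $A$. A change of variables and Jensen's inequality give

$$H(tu)=\mathbb E_P\big[\mathbf 1\{M\ge u\}\,t^qe^{-(t^2-1)\|A\|^2/2}\big]\ge H(u)\exp\Big(-\tfrac{t^2-1}2\,\mathbb E_P[\|A\|^2\mid M\ge u]\Big).$$

Since $\mathbb E_Pe^{\|A\|^2/4}=2^{q/2}$, Jensen's inequality also gives $\mathbb E_P[\|A\|^2\mid M\ge u]\le2q+4I(u)$. Hence

$$I(tu)-I(u)\le(t^2-1)(q+2I(\rho)).$$

For $0\le z\le\rho/2$, apply this with $(u,tu)=(\rho-z,\rho)$ and with $(u,tu)=(\rho,\rho+z)$. In both cases $t^2-1\le8z/\rho$, so

$$P(|M-\rho|<z)\le H(\rho-z)-H(\rho+z)\le H(\rho)(e^{\delta z}-e^{-\delta z}). \tag{5}$$

**Step 4: comparing densities.** Use $1-e^{-\gamma G}\le\gamma G$ where $M\ge\rho$, and $e^{-\gamma G}\le1/(\gamma G)$ elsewhere. By (3),

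$$\big|e^{-\gamma G}-\mathbf 1\{M\ge\rho\}\big|\le\Lambda e^{-\min(|M-\rho|,\,\rho/2)} .$$

By (5), the $P$-expectation of the right side is

$$\Lambda\Big(e^{-\rho/2}+\int_0^{\rho/2}e^{-z}P(|M-\rho|<z)\,dz\Big)\le\Lambda H(\rho)\Big(e^{I(\rho)-\rho/2}+\frac{2\delta}{1-\delta^2}\Big).$$

Since $I(\rho)\le\rho/32$, we have $e^{I(\rho)-\rho/2}\le4/\rho\le\delta$. The expectation is thus at most $4\Lambda\delta H(\rho)$.

The normalizations of two nonnegative functions $g,h$ are within $\|g-h\|_1/\|h\|_1$ in total variation. The distance in the lemma is therefore at most $4\Lambda\delta$. ∎

### A.2 Proof of Theorem 1

By Lemma 1, $M\ge\rho$ with probability tending to one, and then $G\le\Lambda/\gamma$ by (3). This proves that the objective converges to its maximum.

Regret is bounded, so dominated convergence over the data lets us replace $\nu_\gamma$ by $P(\cdot\mid M\ge\rho)$ in each claim. For $\hat V_B$, this law depends only on the triples $(x_i,a_i,\operatorname{sign}w_i)$.

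**Part 1.** Here $\operatorname{sign}w_i$ is a function of $(x_i,r_i)$, and $a_i$ is uniform and independent of that pair. So the law of the triples is invariant under relabeling the actions. The measure $P$ is invariant under the same permutation of the rows of $A$. Hence $\mathbb E\,\pi_\theta(a|x)=1/K$ for every $a$ and every fixed test context $x$, which gives the formula.

**Part 2.** Rotations preserve the triples. The mean policy $\bar\pi=\mathbb E\,\pi_\theta$ is therefore the same for all rotations, and so is the optimal value.

Since $|T(x)|$ divides $K!$, the reward of an action in $T(x)$, averaged over rotations, is the mean of $Q(x,\cdot)$ over $T(x)$. Actions outside $T(x)$ have smaller rewards than all actions inside it. So the averaged regret of $\bar\pi$ is at least $R_u$.

**Part 3.** Rescale the fixed network to have margin at least 2 at unit output scale, and pad it with zeros to obtain $\theta^\circ$. In Step 2, take $U$ to be a small ball around $\theta^\circ$. Then (4) holds with $B=\|\theta^\circ\|+1$, which depends neither on the data nor on the widths.

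In both cases $u=\rho/s\to\infty$. Markov's inequality and (4) give

$$P(\|\theta\|>2Bu^{1/L})\le2^{\dim\theta/2}e^{-B^2u^{2/L}}=o\big(P(M^\circ\ge u)\big).$$

So with conditional probability tending to one, every logit is Lipschitz in $x$ with constant $s\|\theta\|^L\le(2B)^L\rho$.

Let $\varepsilon=\frac14(2B)^{-L}$, and suppose the test context $x$ is within $\varepsilon$ of some $x_i$. The margin of $\theta^\circ$ forces $a^*(x)=a^*(x_i)$ almost surely. The trained network ranks this action first at $x$ by at least $\rho/2$. Thus

$$\limsup_{\gamma\to\infty}\mathbb E\,\mathrm{Reg}(\pi_F)\le\Delta_r\Pr\big(\min_i\|x-x_i\|>\varepsilon\big).$$

The right side tends to zero with $N$, because the $\varepsilon$-ball around almost every $x$ has positive probability. ∎

## B Plain gradient ascent

### B.1 The wide limit

Define angles $\psi_l(t)\in[0,\pi]$ and functions $k^{(L)}(t)$ by $\psi_0(t)=t$, $k^{(1)}(t)=\cos t$, and

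$$\cos\psi_{l+1}=\frac{\sin\psi_l+(\pi-\psi_l)\cos\psi_l}\pi,\qquad k^{(L+1)}=\Big(1-\frac{\psi_{L-1}}\pi\Big)k^{(L)}+\cos\psi_L. \tag{6}$$

The tangent kernel is $\Theta(x,x')=\|\tilde x\|\|\tilde x'\|k^{(L)}(t)$, where $t$ is the angle between $\tilde x$ and $\tilde x'$.

We use three standard facts. Fix the depth, finitely many inputs and a radius $R$, and let $m\to\infty$ with $\theta_0\sim P$.

1. $\langle\nabla f_{\theta_0}(x),\nabla f_{\theta_0}(x')\rangle\to\Theta(x,x')$ in probability (Arora et al., 2019, Theorem 3.1).
2. $\sup_{\|\theta-\theta_0\|\le R}\|\nabla f_\theta(x)-\nabla f_{\theta_0}(x)\|\to0$ in probability. This is the gradient perturbation bound of Allen-Zhu et al. (2019), in the form used by Arora et al. (2019) to prove their Theorem 3.2.
3. $f_{\theta_0}$ converges in law to a centered Gaussian process $F^0$ with covariance $\|\tilde x\|\|\tilde x'\|\cos\psi_{L-1}(t)$ (Matthews et al., 2018).

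By induction, any fixed number of steps moves $\theta$ a distance that is bounded in probability. The outputs on the training contexts and a test context therefore converge in law to the recursion

$$F^{n+1}(x)=F^n(x)+\eta\sum_iv_i^n\,\Theta(x,x_i),\qquad v_i^n=\frac{c_i}N\sigma'(F^n(x_i)). \tag{7}$$

Let $\Gamma_{ij}=\Theta(x_i,x_j)$. In both theorems $\|\tilde x\|^2\le2$, so $\|\Gamma\|\le\operatorname{tr}\Gamma\le2LN$.

### B.2 Convergence to the interpolant

We use the following condition.

> **(MP)** For every $\alpha\ne0$, each index $i$ that maximizes $|(\Gamma\alpha)_i|$ satisfies $\alpha_i(\Gamma\alpha)_i>0$.

It implies that the Gram matrix $\Gamma$ is invertible, and hence positive definite.

**Lemma 2.** *Assume (MP) and that all $c_i\ne0$. For every $F^0$ and every $x$,*

$$F^n(x)/\log n\to f_y(x):=\sum_i(\Gamma^{-1}y)_i\,\Theta(x,x_i).$$

*In particular, (2) converges to its global maximum.*

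*Proof.* Constants may depend on the data and on $F^0$. Write $F_i^n=F^n(x_i)$, and let $J_n$ be the value of (2).

**Step 1: the signs settle.** Since $|\sigma''|\le1/10$ and $\eta\le1/(L\bar c)$,

$$J_{n+1}-J_n\ge\eta\,(v^n)^\top\Gamma v^n-\frac{\bar c\,\eta^2}{20N}\|\Gamma v^n\|^2\ge c\|v^n\|^2. \tag{8}$$

The sequence $J_n$ is bounded, so $v^n\to0$. Hence $|F_i^n|\to\infty$ while the increments of $F_i^n$ vanish. Each $F_i^n$ therefore has an eventual sign $z_i$. We must show that $z=y$.

**Step 2: the logits grow at least logarithmically.** For large $n$, the inequality $\sigma(-|u|)\le2\sigma'(u)$ gives

$$0<D_n:=J_\infty-J_n=\frac1N\sum_ic_iz_i\,\sigma(-|F_i^n|)\le C\|v^n\|.$$

By (8), $D_n-D_{n+1}\ge cD_n^2$, so $D_n\le C/n$. Summing (8) then gives $\sum_{k\ge n}\|v^k\|^2\le C/n$.

Since $|(\log\sigma')'|\le1$, we have $\|v^{k+1}\|\ge\|v^k\|e^{-C\|v^k\|}$. Thus $1/\|v^{k+1}\|\le1/\|v^k\|+C'$, and

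$$\sum_{k\ge n}\|v^k\|^2\ge\sum_{j\ge0}\big(1/\|v^n\|+C'j\big)^{-2}\ge\|v^n\|/C'.$$

So $\|v^n\|\le C/n$. Because $\sigma'(u)\ge e^{-|u|}/4$, it follows that $z_iF_i^n\ge\log n-C$.

**Step 3: the logits grow no faster.** Put $\alpha^n=\eta\sum_{k<n}v^k$, so that $F^n=F^0+\Gamma\alpha^n$ on the data. For $T=\log n$, consider the path $u\mapsto\alpha^{\lfloor e^{Tu}\rfloor}/T$ on $[0,1]$. By Step 2 its increments are at most $C|u-u'|+C/T$. Every subsequence of these paths thus has a further subsequence converging uniformly to a Lipschitz path $\bar\alpha$ with $\bar\alpha(0)=0$.

Let $Z=\Gamma\bar\alpha$. Step 2 gives $z_iZ_i(u)\ge u$. If the inequality is strict at $u$, then for some $\varepsilon>0$ we have $|v_i^k|\le Ce^{-\varepsilon T}/k$ whenever $(\log k)/T$ is near $u$. So $\bar\alpha_i$ is constant near $u$.

Take $u\in(0,1)$ where $\bar\alpha'(u)$ exists and is nonzero, and let $i$ maximize $|Z_i'(u)|$. By (MP), $\bar\alpha_i'(u)\ne0$, so $z_iZ_i(u)=u$. The nonnegative function $z_iZ_i(u)-u$ has a minimum there, so $|Z_i'(u)|=1$.

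Hence $\|Z'\|_\infty\le1$ almost everywhere. Together with $z_iZ_i(1)\ge1$, this gives $Z(1)=z$. All subsequential limits agree, so $\alpha^n/\log n\to\Gamma^{-1}z$.

**Step 4: the signs are correct.** Every coordinate of $z$ has maximal modulus, so (MP) gives $z_i(\Gamma^{-1}z)_i>0$. But $\alpha_i^n$ has sign $y_i$ for all $n\ge1$. Hence $z=y$. ∎

### B.3 A maximum principle for the deep tangent kernel

**Lemma 3.** *For $L\ge8$ there are $\ell_L\in(0,1]$ and $C_L$ with the following property. Let $\ell\le\ell_L$, let $x_i\in(-\ell,\ell)$ be distinct, and let $f=\sum_i\alpha_i\Theta(\cdot,x_i)$ with $\alpha\ne0$. Write $\|f\|=\max_{[-\ell,\ell]}|f|$. Then:*

1. *$\|f\|>0$, and $|f''|\le C_L\|f\|$ away from the $x_i$.*
2. *Every maximizer of $|f|$ is some $x_i$ with $\alpha_if(x_i)>0$.*

*In particular, (MP) holds.*

*Proof.* Implied constants depend only on $L$.

**Step 1: expanding the kernel.** By (6), $1-\cos\psi_1(t)$ is $t^2/2$ times an analytic function equal to 1 at 0. So $\psi_1$, its iterates $\psi_l$, and $k=k^{(L)}$ extend analytically from small $t\ge0$ to a neighborhood of 0. Expanding and iterating gives

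$$\psi_l(t)=t-\frac l{3\pi}t^2+\frac{l(2l-3)}{18\pi^2}t^3+O(t^4). \tag{9}$$

Write $k(t)=k_0-k_1t+k_2t^2-k_3t^3+O(t^4)$. By (6) and (9), passing from $L$ to $L+1$ increases these four coefficients by

$$1,\qquad\frac{k_0}\pi,\qquad\frac{k_1}\pi+\frac{(L-1)k_0}{3\pi^2}-\frac12,\qquad\frac{k_2}\pi+\frac{(L-1)k_1}{3\pi^2}+\frac{(L-1)(2L-5)k_0}{18\pi^3}-\frac L{3\pi}.$$

Induction from $k^{(1)}=\cos t$ yields

$$k_0=L,\quad k_1=\frac1\pi\binom L2,\quad k_2=\frac5{3\pi^2}\binom L3-\frac L2,\quad k_3=\frac{10}{3\pi^3}\binom L4+\frac2{9\pi^3}\binom L3-\frac5{6\pi}\binom L2 .$$

For $L\ge8$ we conclude that

$$k_2>0,\qquad1-\frac{2k_2}{k_0}+\frac{12k_3}{k_1}=\frac{(L-2)(25L-77)}{9\pi^2}-8>0. \tag{10}$$

At $L=8$ the last inequality reads $738>72\pi^2\approx710.6$.

**Step 2: an estimate uniform in the data.** Put $\lambda=\arctan\ell$, $t=\arctan x$, $t_i=\arctan x_i$ and $\mu_i=\alpha_i/\cos t_i$. For a function $p$, write $(p*\mu)(t)=\sum_i\mu_i\,p(|t-t_i|)$, and let $g=k*\mu$. Then $f(x)=g(t)/\cos t$. Away from the data,

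$$f'(x)=g'\cos t+g\sin t,\qquad f''(x)=(g''+g)\cos^3t. \tag{11}$$

Let $\bar\mu=\sum_i\mu_i$, $h(t)=\sum_i\mu_i|t-t_i|$ and $\Omega=|\bar\mu|+\max_{[-\lambda,\lambda]}|h|$. The function $h$ has a kink wherever $\mu_i\ne0$, so $\Omega>0$.

For any $\varphi\in C^2[-\lambda,\lambda]$, averaging the Taylor formulas from the two endpoints gives

$$2\sum_i\mu_i\varphi(t_i)=\bar\mu\big(\varphi(\lambda)+\varphi(-\lambda)\big)+\varphi'(-\lambda)h(-\lambda)-\varphi'(\lambda)h(\lambda)+\int_{-\lambda}^\lambda h\,\varphi''.$$

For $p\in\{k,k',k''\}$, take $\varphi(u)=p(|t-u|)-p(0)-p'(0)|t-u|$. This function is $C^2$, with $\varphi=O(\lambda^2)$, $\varphi'=O(\lambda)$ and $\varphi''=O(1)$. Hence, uniformly on $[-\lambda,\lambda]$,

$$p*\mu=p(0)\bar\mu+p'(0)h+O(\lambda\Omega). \tag{12}$$

Let $\bar g=(g(\lambda)+g(-\lambda))/2$. Apply (12) to $p=k$ and use $h(\lambda)+h(-\lambda)=2\lambda\bar\mu$. This gives

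$$k_0\bar\mu=\bar g+O(\lambda\Omega),\qquad k_1h=\bar g-g+O(\lambda\Omega).$$

For small $\lambda$ it follows that $0<\Omega\le C\max|g|\le C\|f\|$. Normalize so that $\|f\|=1$. Applying (12) to $k''$ and $k'$ now gives

$$g''=\frac{2k_2}{k_0}\bar g+\frac{6k_3}{k_1}(g-\bar g)+O(\lambda)\quad\text{away from the }t_i, \tag{13}$$

$$g'(\lambda)=-\frac{k_1}{k_0}\bar g-\frac{2k_2}{k_1}\big(g(\lambda)-\bar g\big)+O(\lambda). \tag{14}$$

Equations (11) and (13) prove part 1.

**Step 3: locating the maximum.** Let $x^\circ$ maximize $|f|$. Negating $\alpha$ if necessary, assume $f(x^\circ)=1$.

Suppose $x^\circ=\ell$. Then $\bar g\in[0,1]$. By (10), (11) and (14),

$$f'(\ell)\le-\min(k_1/k_0,\,2k_2/k_1)+O(\lambda)<0$$

for small $\lambda$, which contradicts maximality. The left endpoint is symmetric.

So $x^\circ$ is interior. Near $x^\circ$ and away from the data, (13) gives

$$g''+g=1+\frac{2k_2}{k_0}\bar g+\frac{6k_3}{k_1}(1-\bar g)+O(\lambda).$$

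The main term is affine in $\bar g\in[-1,1]$, and by (10) it is positive at both ends. For small $\lambda$, we thus have $f''>0$ on a punctured neighborhood of $x^\circ$.

A maximum at $x^\circ$ then requires a strictly downward jump of $f'$. The only jumps are at the $x_i$, where they equal $-2k_1\alpha_i$. Hence $x^\circ=x_i$ with $\alpha_i>0$. ∎

### B.4 Proof of Theorem 2

By Lemmas 2 and 3, training attains the global maximum, and the limiting policy follows the sign of $f_y$ wherever $f_y\ne0$. Lemma 3 also gives $\|f_y\|=1$ and $|f_y''|\le C_L$ between data points.

On a gap of length $\delta$ between consecutive contexts, $f_y$ is therefore within $C_L\delta^2/8$ of the linear interpolant of the two labels. For small $\delta$, its sign equals the label of the nearer endpoint, except on an interval of length $O(\delta^3)$ around the midpoint.

The largest gap, including the two end pieces, tends to zero almost surely. So the exceptional set has vanishing length, and hence vanishing probability. Up to $o(1)$, the regret is that of playing the label of the nearest training context $x_{\rm NN}$.

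Given the contexts, that label equals 1 with probability $\chi(x_{\rm NN})$, where $\chi(x)=\Pr(y=1\mid x)$. For every bounded measurable $\chi$ we have $\mathbb E|\chi(x_{\rm NN})-\chi(x)|\to0$ (Devroye et al., 1996, Lemma 5.4). Hence $\mathcal R_N(\pi_B)\to R_{\rm in}$.

At an unstable point the two actions produce opposite labels, and each is logged with probability at least $\tau$. This gives $R_{\rm in}\ge\tau\mathbb E[p_u\Delta]$, as in Brandfonbrener et al. (2021).

**Full feedback.** The same argument applies. Every label now selects the best action, so the limit is zero.

**Value-based learning.** Fix an action $a$ and put $D=Q(\cdot,a)-F^0$. Let $\Gamma_a$ be the Gram matrix of the contexts where $a$ was logged. In the wide limit each step multiplies the training residual by $I-2\eta\Gamma_a/N$, whose eigenvalues lie in $[0,1)$. So $\hat Q(\cdot,a)-F^0$ converges to the kernel interpolant of $D$ on those contexts.

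These contexts have a positive density. With probability tending to one, a test point $x$ has neighbors $x^-<x<x^+$ among them, and $\delta=x^+-x^-=O_P(1/N)$. By Lemma 3,

$$|\hat Q(x,a)-Q(x,a)|\le\max_\pm|D(x^\pm)-D(x)|+C_L\delta^2\max_i|D(x_i)| .$$

The first term vanishes in probability, because $Q$ is piecewise continuous and $F^0$ is mean-square continuous and independent of the data. The second vanishes because $\max_i|D(x_i)|=O_P(\sqrt N)$.

The regret at $x$ is at most $\min\{\Delta_r,\,2\max_a|\hat Q(x,a)-Q(x,a)|\}$. Bounded convergence completes the proof. ∎

### B.5 Proof of Theorem 3

Fix an angle $t\in(0,\pi/2]$. By (6), $\psi_l(t)$ is positive and decreases to zero. Applying (9) for one step gives $1/\psi_{l+1}-1/\psi_l\to1/(3\pi)$, so $\psi_l\sim3\pi/l$. Thus

$$k^{(L+1)}(t)=\Big(1-\frac{3+o(1)}L\Big)k^{(L)}(t)+1+o(1).$$

The error $e_L=k^{(L)}(t)-L/4$ therefore satisfies $|e_{L+1}|\le|e_L|+o(1)$, so $k^{(L)}(t)/L\to1/4$. Also $k^{(L)}(0)=L$.

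The training contexts and the test context are almost surely distinct, and $\|\tilde x\|^2=2$. Hence

$$\frac\Gamma{2L}\to\frac{3I+\mathbf 1\mathbf 1^\top}4,\qquad2L\,\Gamma^{-1}\to\frac43\Big(I-\frac{\mathbf 1\mathbf 1^\top}{N+3}\Big),\qquad f_y(x)\to\frac{\sum_iy_i}{N+3}.$$

The limiting inverse is strictly diagonally dominant with positive diagonal, and so is $\Gamma^{-1}$ for large $L$. This implies (MP): if $u=\Gamma\alpha\ne0$ has maximal modulus at $i$, then $\alpha_i=(\Gamma^{-1}u)_i$ has the sign of $u_i$.

By Lemma 2, whenever $\sum_iy_i\ne0$, the limiting policy at $x$ follows the majority label for all large $L$.

With bandit feedback, $y_i=1$ exactly when $a_i=1$. The majority therefore selects the worse action with probability tending to one as $N\to\infty$. With full feedback, every $y_i=-1$, which selects the better action. Bounded convergence gives both claims. ∎
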